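\documentclass[preprint,12pt,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{claimA}{Claim A}
\newtheorem*{claimB}{Claim B}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\yh}{{\hat{\bm{y}}}}
\newcommand{\s}{{\bm{s}}}
\newcommand{\g}{{\bm{g}}}
\newcommand{\X}{{\bm{X}}}
\newcommand{\Y}{{\bm{Y}}}
\newcommand{\Z}{{\bm{Z}}}
\newcommand{\Ro}{\mathbb{R}}
\newcommand{\Nx}{{N_X}}
\newcommand{\Ny}{{N_Y}}
\newcommand{\Nz}{{N_Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ex}[2]{\mathbb{E}_{#1}\left[#2\right]}

\begin{document}

\begin{frontmatter}

\title{Convergence of conditional generative adversarial networks with full gradient penalty: a short proof and a counterexample}
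\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional Wasserstein generative adversarial network (cWGAN) with full gradient penalty is trained on the joint distribution of an inferred vector and a measurement, but is used to sample the posterior at a single measurement. Ray, Murgoitio-Esandi, Dasgupta and Oberai justify this with a convergence result in two parts: one for a generator that receives the measurement itself, and one for a generator that receives a Gaussian perturbation of it. Both proofs rest on an invalid interchange of limits. Here the second part is proved, under weaker hypotheses, from a three-term identity and the continuity of translation in $L^1$. It holds for almost every measurement, simultaneously for all bounded continuous statistics, and the exceptional set cannot be removed. The first part cannot be proved at its stated strength, because it is false. An example is given that meets all of its hypotheses, including exact optimality of the generators, and violates its conclusion at every measurement. A necessary and sufficient condition for that conclusion is obtained in its place.
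\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

In a Bayesian inverse problem one asks for the distribution of an unknown vector given a noisy measurement. When the prior is available only through samples and the forward model only through a solver, this posterior is hard to evaluate, whereas pairs of unknowns and measurements are easy to simulate. Conditional generative adversarial networks \cite{mirza} use such pairs to train a generator that turns a measurement and a latent random vector into an approximate posterior sample.

In the conditional Wasserstein GAN (cWGAN) of Adler and \"Oktem \cite{adler}, the critic is 1-Lipschitz in the inferred vector (Partial-GP). Ray et al.\ \cite{ray} require it to be 1-Lipschitz in the inferred vector and the measurement together (Full-GP), so that training minimizes the Wasserstein-1 distance between joint measures. Their main result says that posterior expectations are recovered as this distance tends to zero. It is stated for an unperturbed measurement in their Theorem 4.1, and for a measurement perturbed by Gaussian noise in their Theorem 4.2.

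The passage from joint to conditional convergence is known to be delicate, and the classical remedy is equicontinuity in the conditioning variable \cite{sweeting}. For generative models, Altekr\"uger et al.\ \cite{altekruger} derive pointwise convergence from an averaged conditional Wasserstein error, assuming uniformly Lipschitz generators and a regular likelihood. Hagemann et al.\ \cite{hagemann} start from a joint maximum mean discrepancy and assume uniform H\"older bounds. Chemseddine et al.\ \cite{chemseddine} and Martino et al.\ \cite{martino} give examples that separate joint from conditional errors, and the latter also relate the two through concentrating Gaussian kernels. The statements in \cite{ray} differ from the pointwise results above in that they ask for no regularity in the measurement. We know of no other proof of either of them.

In this work we give a short proof of Theorem 4.2 of \cite{ray}. We keep the test function used there, the product of a statistic and a Gaussian, but split the error differently, so that the limit of vanishing variance is applied only to functions that do not depend on the generator. This removes the two steps of the original argument that need uniformity in the network size, along with both boundedness assumptions. We also show that Theorem 4.1 of \cite{ray} is false as stated. For that part, therefore, we prove only a corrected statement.

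Section~\ref{sec:background} fixes notation, and Section~\ref{sec:cwgan} recalls the method and the two statements. The proofs are in Section~\ref{sec:convergence}, followed by a comparison with the original argument. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Problem setup}

The inferred vector $\X\in\Ro^{\Nx}$ and the measurement $\Y\in\Ro^{\Ny}$ have joint measure $\mu_{\X\Y}$ and marginals $\mu_\X$ and $\mu_\Y$. We fix a version $\mu_{\X|\Y}$ of the regular conditional distribution. For a bounded continuous statistic $q\in C_b(\Ro^{\Nx})$, the quantity of interest is
\[
k(\y;q)=\int q(\x)\ud\mu_{\X|\Y}(\x|\y).
\]
We write $\varphi_\sigma$ for the density of $\mathcal N(\bm 0,\sigma^2\bm I)$ on $\Ro^{\Ny}$, and $\bm\xi$ for a standard Gaussian vector in $\Ro^{\Ny}$ that is independent of all other variables.

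\subsection{Conditional GANs}

Let $\Z\sim\mu_\Z$ be a latent vector in $\Ro^{\Nz}$, independent of $\Y$. A generator is a Borel map $\g:\Ro^{\Nz}\times\Ro^{\Ny}\to\Ro^{\Nx}$. We denote the law of $\g(\Z,\y)$ by $\mu^\g_{\X|\Y}(\cdot|\y)$, and the law of $(\g(\Z,\Y),\Y)$ by $\mu^\g_{\X\Y}$. The true and generated joint measures thus share the marginal $\mu_\Y$. A real-valued critic $d(\x,\y)$ compares them through
\[
\mathcal L(\g,d)=\ex{\mu_{\X\Y}}{d}-\ex{\mu^\g_{\X\Y}}{d}.
\]

\section{Conditional WGAN with Full-GP}\label{sec:cwgan}

\subsection{Training}

In the idealized Full-GP problem, $d$ ranges over all functions that are 1-Lipschitz in $(\x,\y)$. If both joint measures have finite first moments, Kantorovich--Rubinstein duality \cite[Theorem 5.10 and Remark 6.5]{villani} states that the supremum of $\mathcal L(\g,d)$ over these critics is attained and equals $W_1(\mu_{\X\Y},\mu^\g_{\X\Y})$. Training selects a minimizer $\g_n$ of this distance from a family $\mathcal G_n$ of networks with $n$ parameters. We set
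\[
w_n=W_1(\mu_{\X\Y},\mu^{\g_n}_{\X\Y}).
\]

\subsection{Evaluation}

Given a measurement $\yh$, the generator may be evaluated at $\yh$ or at $\yh+\sigma\bm\xi$ with $\sigma>0$. The resulting approximations of $k(\yh;q)$ are
\begin{align*}
k_n(\yh;q)&=\mathbb E\,q\big(\g_n(\Z,\yh)\big),\\
k_{n,\sigma}(\yh;q)&=\mathbb E\,q\big(\g_n(\Z,\yh+\sigma\bm\xi)\big)=\int k_n(\y;q)\,\varphi_\sigma(\y-\yh)\ud\y .
\end{align*}
The second is written $\mathbb E_{\hat\mu^{\g_n}_{\X\Y_\sigma}}[q(\X)]$ in \cite{ray}. Assumptions 4.1--4.3 of that paper are the following.
\begin{itemize}
\item[(H1)] A minimizer $\g_n\in\mathcal G_n$ and an optimal critic exist for each $n$, and $w_n\to0$.
\item[(H2)] For each $q\in C_b(\Ro^{\Nx})$ there is an $N_b$ such that $k(\cdot;q)$ and all $k_n(\cdot;q)$ with $n\ge N_b$ have a common $L^\infty$ bound.
\item[(H3)] The measure $\mu_\Y$ has a bounded Lebesgue density $p$.
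\end{itemize}
Under these hypotheses, two claims are made for $\yh\sim\mu_\Y$ with $p(\yh)\ne0$.

\begin{claimA}[Theorem 4.1 of \cite{ray}]
For all $\epsilon>0$ and $q\in C_b(\Ro^{\Nx})$ there is an $N\ge N_b$ such that $|k_n(\yh;q)-k(\yh;q)|<\epsilon$ whenever $n\ge N$.
\end{claimA}

\begin{claimB}[Theorem 4.2 of \cite{ray}]
For all $\epsilon>0$ and $q\in C_b(\Ro^{\Nx})$ there are $\sigma>0$ and $N\ge N_b$ such that $|k_{n,\sigma}(\yh;q)-k(\yh;q)|<\epsilon$ whenever $n\ge N$.
\end{claimB}

The joint measure determines $k$ and $p$ only up to null sets, so we read a claim about $\yh\sim\mu_\Y$ as holding with probability one. Section~\ref{sec:null} shows that Claim B fails if it is read as a claim about every point with $p(\yh)\neq0$. Remark~\ref{rem:every} treats prescribed measurements.

\section{Convergence analysis of the cWGAN with Full-GP}\label{sec:convergence}

The main result is Theorem~\ref{thm:main}, which contains Claim B. The case $\sigma=0$ is then deduced in Theorem~\ref{thm:zero}. We need two assumptions.

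\begin{assumption}[Joint convergence]\label{ass:weak}
For every $\ell\in C_b(\Ro^{\Nx}\times\Ro^{\Ny})$, we have $\mathcal L(\g_n,\ell)\to0$.
\end{assumption}

\begin{assumption}[Absolute continuity]\label{ass:ac}
The measure $\mu_\Y$ has a Borel density $p:\Ro^{\Ny}\to[0,\infty)$, possibly unbounded.
\end{assumption}

The first follows from (H1), since convergence in $W_1$ implies weak convergence \cite[Theorem 6.9]{villani}. The second follows from (H3). Hypothesis (H2) is automatic, because $|k|$ and $|k_n|$ never exceed $\|q\|_\infty$.

For an integrable Borel function $f:\Ro^{\Ny}\to\Ro$, define
\[
D_\sigma f(\yh)=\int|f(\y)-f(\yh)|\,\varphi_\sigma(\y-\yh)\ud\y .
\]
The next lemma is the textbook argument for approximate identities. Its only input is the continuity of translation: $\|f(\cdot+\bm h)-f\|_{L^1}\to0$ as $\bm h\to\bm0$ for every $f\in L^1$ \cite[Proposition 8.5]{folland}.

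\begin{lemma}\label{lem:shift}
Given integrable $f_1,f_2,\dots$, there are positive numbers $\sigma_j\to0$ such that, for Lebesgue almost every $\yh$, we have $\lim_{j\to\infty}D_{\sigma_j}f_i(\yh)=0$ for all $i$.
\end{lemma}

\begin{proof}
By Tonelli's theorem and dominated convergence,
\[
\|D_\sigma f_i\|_{L^1}=\int\|f_i(\cdot+\sigma\s)-f_i\|_{L^1}\,\varphi_1(\s)\ud\s\longrightarrow0\qquad\text{as }\sigma\to0 .
\]
Choose $0<\sigma_j\le1/j$ with $\|D_{\sigma_j}f_i\|_{L^1}\le2^{-j}$ for all $i\le j$. Then each sum $\sum_{j\ge i}D_{\sigma_j}f_i$ is integrable, and hence finite almost everywhere.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:weak} and~\ref{ass:ac}, there are positive numbers $\sigma_j\to0$ and a set $\Omega$ with $\mu_\Y(\Omega)=1$, both independent of the generators, such that
\begin{equation}\label{eqn:main}
\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \big|k_{n,\sigma_j}(\yh;q)-k(\yh;q)\big|=0
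\qquad\forall\ \yh\in\Omega,\ q\in C_b(\Ro^{\Nx}).
\end{equation}
In particular, Claim B holds at every $\yh\in\Omega$.
\end{theorem}

\begin{proof}
The function $f_q=p\,k(\cdot;q)$ is integrable. Suppressing $q$ in $k$ and $k_n$, we have the identity
\[
p(\yh)\big[k_n(\y)-k(\yh)\big]
=\big[k_n(\y)-k(\y)\big]p(\y)+k_n(\y)\big[p(\yh)-p(\y)\big]+\big[f_q(\y)-f_q(\yh)\big].
\]
Integrate it against $\varphi_\sigma(\y-\yh)\ud\y$. The first term on the right gives $-\mathcal L(\g_n,\ell_\sigma)$, where $\ell_\sigma(\x,\y)=q(\x)\varphi_\sigma(\y-\yh)$ is bounded and continuous. Therefore
\begin{equation}\label{eqn:key}
p(\yh)\,\big|k_{n,\sigma}(\yh;q)-k(\yh;q)\big|
\le|\mathcal L(\g_n,\ell_\sigma)|+\|q\|_\infty D_\sigma p(\yh)+D_\sigma f_q(\yh).
\end{equation}
For fixed $\sigma$, the first term tends to zero as $n\to\infty$ by Assumption~\ref{ass:weak}, and the other two do not depend on $n$. Let $\mathcal Q\subset C_b(\Ro^{\Nx})$ be countable, and apply Lemma~\ref{lem:shift} to $p$ and all $f_q$ with $q\in\mathcal Q$. Let $\Omega$ be the set where the conclusion of the lemma holds and $p>0$. Then $\mu_\Y(\Omega)=1$, and \eqref{eqn:key} proves \eqref{eqn:main} for $q\in\mathcal Q$.

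It remains to see that one choice of $\mathcal Q$ serves all statistics. Take $\mathcal Q$ to be dense, in the supremum norm, in the separable space of continuous functions that are constant outside a compact set. Fix $\yh\in\Omega$, $q\in C_b(\Ro^{\Nx})$ and $\delta>0$. By scaling, assume $|q|\le1$. Choose a compactly supported continuous $\chi:\Ro^{\Nx}\to[0,1]$ with $k(\yh;1-\chi)\le\delta$, and choose $q^\pm\in\mathcal Q$ within $\delta$ of $\chi q\pm(1-\chi+\delta)$. Then $q^-\le q\le q^+$ and $k(\yh;q^+-q^-)\le6\delta$. Since expectations are monotone,
\[
\big|k_{n,\sigma_j}(\yh;q)-k(\yh;q)\big|\le\max_\pm\big|k_{n,\sigma_j}(\yh;q^\pm)-k(\yh;q^\pm)\big|+6\delta .
\]
Letting $n\to\infty$, then $j\to\infty$, and then $\delta\to0$ gives \eqref{eqn:main}.

For Claim B, take $\sigma=\sigma_j$ with $j$ so large that the upper limit in \eqref{eqn:main} is less than $\epsilon$, and then take $N\ge N_b$ sufficiently large.
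\end{proof}

\begin{remark}[Prescribed measurements]\label{rem:every}
Inequality \eqref{eqn:key} holds at every $\yh$. If an integrable $f$ is continuous at $\yh$, then $D_\sigma f(\yh)\to0$ as $\sigma\to0$, since outside any ball about the origin $\varphi_\sigma$ tends to zero both uniformly and in $L^1$. The conclusion of Claim B therefore holds, for all sufficiently small $\sigma$, at every $\yh$ where $p(\yh)>0$ and $p$ and $k(\cdot;q)$ are continuous. In this case \eqref{eqn:key} is the whole proof.

For example, let $\Y=\mathcal F(\X)+\bm\eta$, where $\mathcal F$ is Borel and $\bm\eta$ is independent Gaussian noise with density $\rho$. Bayes' rule gives the versions $f_q(\y)=\int q(\x)\rho(\y-\mathcal F(\x))\ud\mu_\X(\x)$ and $p=f_1>0$. These are continuous, so no measurement is exceptional.
\end{remark}

Theorem~\ref{thm:main} also identifies what must be added to Claim A. The sufficient condition below is of the classical kind \cite{sweeting}.

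\begin{theorem}\label{thm:zero}
In the setting of Theorem~\ref{thm:main}, let $\yh\in\Omega$ and $q\in C_b(\Ro^{\Nx})$. Then $k_n(\yh;q)\to k(\yh;q)$ if and only if
\begin{equation}\label{eqn:cond}
\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \big|k_{n,\sigma_j}(\yh;q)-k_n(\yh;q)\big|=0 .
\end{equation}
Condition \eqref{eqn:cond} holds whenever the functions $k_n(\cdot;q)$ are equicontinuous at $\yh$.
\end{theorem}

\begin{proof}
At $(\yh;q)$, the numbers $|k_{n,\sigma_j}-k_n|$ and $|k-k_n|$ differ by at most $|k_{n,\sigma_j}-k|$. By \eqref{eqn:main}, the limit in \eqref{eqn:cond} thus exists and equals $\limsup_n|k-k_n|$. This proves the equivalence. Next, for every $r>0$,
\[
|k_{n,\sigma}(\yh;q)-k_n(\yh;q)|\le\sup_{\|\y-\yh\|\le r}|k_n(\y;q)-k_n(\yh;q)|+2\|q\|_\infty\,\mathbb P(\sigma\|\bm\xi\|>r).
\]
Under equicontinuity, taking the supremum over $n$ and letting $\sigma\to0$ and then $r\to0$ gives \eqref{eqn:cond}.
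\end{proof}

\subsection{Comparison with the argument of Ray et al.}

The proof of Claim B in \cite{ray} passes through the point value $k_n(\yh;q)$. It replaces a Gaussian average by a point value three times, for $p\,k$, for $p\,k_n$ and for $k_n$, and it needs the last two replacements to be uniform in $n$. There are two gaps. First, the lemma used for these replacements \cite[Lemma 4.1]{ray} is stated for every $L^\infty$ function, although its proof uses continuity at $\yh$. This can be repaired by discarding a null set. Second, uniformity in $n$ is inferred from the bound (H2). A uniform bound does not give it: $\cos(ny)$ equals $1$ at $y=0$, while its Gaussian average $e^{-n^2\sigma^2/2}$ tends to $0$ for every $\sigma>0$. Proposition~\ref{prop:false} shows that this gap cannot be closed under (H1)--(H3). Inequality \eqref{eqn:key} avoids the issue because $k_n(\yh;q)$ does not occur in it.

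The proof also makes no special use of the full penalty. A jointly 1-Lipschitz critic is 1-Lipschitz in $\x$ for each $\y$, so duality gives the known inequality (see \cite{chemseddine})
\[
W_1(\mu_{\X\Y},\mu^{\g_n}_{\X\Y})\le\ex{\mu_\Y}{W_1\big(\mu_{\X|\Y}(\cdot|\Y),\mu^{\g_n}_{\X|\Y}(\cdot|\Y)\big)}.
\]
The right-hand side is the Partial-GP objective of \cite{adler}. Whenever it tends to zero, Theorem~\ref{thm:main} applies to that method as well.

\section{Illustrative examples}\label{sec:examples}

Two examples mark the limits of the results above. In both, $\Nx=\Ny=\Nz=1$, $\mu_Z=\mathcal N(0,1)$, and $t_+=\max(t,0)$ is the ReLU activation.

\subsection{Failure without perturbation}

The first example rests on the known fact that measures carried by graphs can approximate a joint measure with a nonatomic marginal (see \cite{beiglbock}). We use the sawtooth form of this idea, which appears for ReLU generators in \cite{bailey}.

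Let $X$ and $Y$ be independent and uniform on $(0,1)$, so that every posterior is uniform on $(0,1)$. With $J=\lfloor n/4\rfloor$, let $\mathcal G_n$ consist of the networks
\begin{equation}\label{eqn:family}
g(z,y)=\sum_{i=1}^{J}(a_i+b_iz)(\alpha_iy+\beta_i)_+ +c_1+c_2z+c_3y .
\end{equation}
The first $n-4J$ of the coefficients $c_1,c_2,c_3$ are trainable and the rest are zero, so there are exactly $n$ parameters. Each ranges over $[-n,n]$. This is a Gaussian sampler $g=A(y)+B(y)z$ whose location and scale are computed by a ReLU network with one hidden layer.

\begin{proposition}\label{prop:false}
This example satisfies (H1)--(H3). Yet for every choice of minimizers, every $n$ and every $\hat y\in(0,1)$, at least one of the statistics
\[
q(x)=\cos\pi x,\quad\sin\pi x,\quad\cos2\pi x,\quad\sin2\pi x
\]
has $|k_n(\hat y;q)-k(\hat y;q)|>1/20$. Hence Claim A fails at every $\hat y\in(0,1)$.
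\end{proposition}

\begin{proof}
Hypotheses (H2) and (H3) are immediate. All measures involved have finite first moments, so optimal critics exist. Since
\[
W_1(\mu^g_{XY},\mu^{g'}_{XY})\le\mathbb E\,|g(Z,Y)-g'(Z,Y)|,
\]
dominated convergence shows that the training objective is continuous on the compact cube $[-n,n]^n$. A minimizer $g_n$ therefore exists.

For $n\ge4$, the family $\mathcal G_n$ contains
\[
s_J(y)=Jy_++2J\sum_{i=1}^{J-1}(-1)^i(y-i/J)_+ ,
\]
which maps each interval $[i/J,(i+1)/J]$, $0\le i<J$, affinely onto $[0,1]$. Take independent variables $I,U,V$, with $I$ uniform on $\{0,\dots,J-1\}$ and $U,V$ uniform on $(0,1)$. Put $Y_1=(I+U)/J$ and $Y_2=(I+V)/J$. According to the parity of $I$, the value $s_J(Y_1)$ is $U$ or $1-U$, so it is uniform and independent of $(I,V)$. Thus $(s_J(Y_1),Y_2)$ has law $\mu_{XY}$, while $(s_J(Y_1),Y_1)$ has law $\mu^{s_J}_{XY}$. By minimality, $w_n\le\mathbb E|Y_1-Y_2|\le1/J$. This proves (H1).

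Now fix $n$ and $\hat y$. The variable $g_n(Z,\hat y)$ is Gaussian, possibly degenerate. Its characteristic function $\psi$ satisfies $|\psi(t)|=e^{-B(\hat y)^2t^2/2}$, and so
\[
|\psi(2\pi)|=|\psi(\pi)|^4 .
\]
The characteristic function of the true posterior has modulus $2/\pi$ at $\pi$ and vanishes at $2\pi$. If all four errors were at most $1/20$, we would have
\[
|\psi(\pi)|\ge\frac2\pi-\frac{\sqrt2}{20}>0.55,\qquad|\psi(2\pi)|\le\frac{\sqrt2}{20}<0.08 .
\]
This is impossible, since $0.55^4>0.09$. Finally, for each $\hat y$, one of the four statistics must have error greater than $1/20$ for infinitely many $n$, which contradicts Claim A.
\end{proof}

At least one of the four statistics fails on a set of measurements of probability at least $1/4$. Claim A is therefore not rescued by changing the version of the posterior, or by allowing a null set that depends on $q$. For the same generators, Claim B holds at every $\hat y\in(0,1)$ by Remark~\ref{rem:every}.

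Hypotheses (H1)--(H3) do not prescribe an architecture, so the family \eqref{eqn:family} suffices to refute Claim A. We make no assertion about exact minimizers in other particular architectures. However, any architecture that can represent the functions $s_J$ contains generators whose joint error tends to zero and whose conditional measures are all point masses. A proof for such an architecture would have to use more about training than $w_n\to0$.

\subsection{The exceptional set}\label{sec:null}

Let $X=0$, let $Y$ have density $p=\bm 1_{[0,1]}$, and take the posterior to be the point mass at $0$ for every $y$. The generators
\[
g_n(z,y)=(-ny)_+-(-ny-1)_+
\]
vanish for $y\ge0$. They have $w_n=0$ and are thus optimal in any families that contain them. For $y\le-1/n$ they equal $1$. With $q(x)=\min(|x|,1)$ and $\hat y=0$, we obtain
\[
p(0)=1,\qquad k(0;q)=0,\qquad\lim_{n\to\infty}k_{n,\sigma}(0;q)=\tfrac12\quad\forall\ \sigma>0 .
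\]
So $\Omega$ cannot in general be replaced by $\{p>0\}$ in Theorem~\ref{thm:main}. If instead $Y=0$ almost surely, the same computation shows that Assumption~\ref{ass:ac} cannot be dropped.

\section{Conclusions and Outlook}\label{sec:conclusion}

The convergence of the perturbed sampler of Ray et al.\ follows from the single inequality \eqref{eqn:key}. It requires only weak convergence of the joint measures and a density for the measurement. The corresponding statement for the unperturbed sampler is false under the original hypotheses, and at almost every measurement its conclusion holds exactly when \eqref{eqn:cond} does. Perturbing the measurement can therefore restore convergence for generators that would otherwise fail everywhere.

Two questions are not addressed here: (i) which architectures and training procedures enforce \eqref{eqn:cond} without an explicit regularity constraint, and (ii) how $\sigma$ should be chosen from a finite training set.

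\begin{thebibliography}{99}

\bibitem{mirza}
M.~Mirza, S.~Osindero, Conditional generative adversarial nets, arXiv:1411.1784 (2014).

\bibitem{adler}
J.~Adler, O.~\"Oktem, Deep Bayesian inversion, arXiv:1811.05910 (2018).

\bibitem{ray}
D.~Ray, J.~Murgoitio-Esandi, A.~Dasgupta, A.~A.~Oberai, Solution of physics-based inverse problems using conditional generative adversarial networks with full gradient penalty, arXiv:2306.04895 (June 2023). All statements and numbers quoted refer to this version.

\bibitem{sweeting}
T.~J.~Sweeting, On conditional weak convergence, Journal of Theoretical Probability 2 (1989) 461--474.

\bibitem{altekruger}
F.~Altekr\"uger, P.~Hagemann, G.~Steidl, Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems, Transactions on Machine Learning Research (2023), arXiv:2303.15845.

\bibitem{hagemann}
P.~Hagemann, J.~Hertrich, F.~Altekr\"uger, R.~Beinert, J.~Chemseddine, G.~Steidl, Posterior sampling based on gradient flows of the MMD with negative distance kernel, International Conference on Learning Representations (2024), arXiv:2310.03054.

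\bibitem{chemseddine}
J.~Chemseddine, P.~Hagemann, G.~Steidl, C.~Wald, Conditional Wasserstein distances with applications in Bayesian OT flow matching, Journal of Machine Learning Research 26 (2025), arXiv:2403.18705.

\bibitem{martino}
M.~Martino, B.~Hosseini, A.~Sagiv, A.~Taghvaei, On the error analysis of triangular transport maps for conditional generation via MMD-based objectives, arXiv:2610.33610 (2026).

\bibitem{villani}
C.~Villani, Optimal Transport: Old and New, Springer, 2009.

\bibitem{folland}
G.~B.~Folland, Real Analysis: Modern Techniques and Their Applications, 2nd ed., Wiley, 1999.

\bibitem{beiglbock}
M.~Beiglb\"ock, D.~Lacker, Denseness of adapted processes among causal couplings, arXiv:1805.03185 (2018).

\bibitem{bailey}
B.~Bailey, M.~Telgarsky, Size-noise tradeoffs in generative networks, Advances in Neural Information Processing Systems 31 (2018).

\end{thebibliography}

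\end{document}
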